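# A Sampling Algorithm That Nearly Matches the Best N-Cut Bound for Multistage Stochastic Linear Programs with Independent Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $T$-stage stochastic linear programs with independent stages, at most $q$ outcomes per stage, and bounded, relatively complete recourse on known state polytopes in a ball of diameter $D$. We give a randomized algorithm that constructs a valid lower bound, represented by prices and evaluated by simulation. After $K$ iterations, its expected bound is at most $2T^2LD\sqrt{N/K}$ below the best bound provable with $N$ nested Benders cuts per stage of slope at most $L$. This holds for all $N$ simultaneously. The algorithm solves at most $qT^2K^2$ linear programs, each made of at most $q$ stage problems, whatever the state dimension. If $N$ such cuts per stage can nearly close the gap from every state, it also yields a near-optimal policy with polynomially many subproblems and no supplied basis functions. Unless NP = RP, no polynomial-time algorithm that outputs nested cuts has the same guarantee on its bound.

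**Keywords:** Multistage stochastic programming; Cutting plane; Sampling; Instance-dependent complexity

## 1 Introduction

Multistage stochastic linear programs are used to plan reservoir releases, vehicle movements and production, often with hundreds of variables linking one period to the next. When the stages are independent, the standard approach is to support each expected recourse function from below by cuts. Examples are nested Benders decomposition (Birge [7]), stochastic dual dynamic programming (SDDP, Pereira and Pinto [22]), and the cutting-plane and partial-sampling (CUPPS) algorithm of Chen and Powell [8]. Philpott and Guan [23] prove almost sure convergence for a class of such methods.

Known complexity bounds fall into two groups. Those in the first are polynomial in the horizon $T$ and exponential in the state dimension $d$ (Lan [15], Zhang and Sun [25]). Leclère [17] recently obtained such a bound for randomly sampled forward passes. Those in the second depend mildly or not at all on $d$, but are at least exponential in $T$ (Lan and Zhou [16], Barros and Guigues [2], and, for deterministic problems, Barros et al. [3]).

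Chen and Powell name slow convergence in high dimension as the main weakness of their algorithm and of cutting planes in general. It has two possible causes. A good bound may require very many cuts, or a few cuts may suffice but be hard to find. Kelley's method shows the second cause at work: it can take exponentially many iterations (Nesterov [20]), although one cut certifies the optimum. We ask whether the second cause can be removed. If *some* choice of $N$ cuts per stage proves a bound, can nearly the same bound be obtained with work polynomial in $N$, $T$ and $d$?

We show that it can, under the following assumptions.

(A1) The data of different stages are independent.

(A2) Each stage has at most $q$ outcomes, with known probabilities.

(A3) The state after stage $t$ lies in a known polytope $S_t\subset\mathbb R^d$, contained in the Euclidean ball of diameter $D$ centered at the origin. For every state in $S_{t-1}$ and every outcome, the feasible region of stage $t$ is nonempty and bounded.

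Costs and matrices may be random, as well as right-hand sides. The algorithm takes a parameter $L>0$ and competes with cuts whose slopes have norm at most $L$. Our results are these.

a) After $O(NT^4(LD/\epsilon)^2)$ iterations, the expected lower bound is at most $\epsilon$ below the best bound provable with $N$ cuts per stage (Theorem 5.3). The number of linear programs solved does not depend on $d$.

b) If $N$ cuts per stage can certify the expected recourse after stage $t$ to within $\Delta_t$ at each state, we obtain a feasible policy with expected excess cost at most $\sum_t\Delta_t+\epsilon$. The work is polynomial in $N$, $LD/\epsilon$ and the dimensions of the problem (Theorem 5.4). The cuts may differ from state to state, and the algorithm is not told what they are.

c) On an explicit family of instances, the algorithm reaches in polynomially many iterations an expected bound that requires exponentially many cuts (Theorem 6.2).

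d) Unless NP = RP, no polynomial-time algorithm achieves the accuracy in a) by producing nested cuts, even if it may produce polynomially more than $N$ (Theorem 6.3).

We know of no earlier guarantee that is polynomial in both $d$ and $T$ and assumes only that few cuts suffice. For general Markov decision processes, planning can require exponentially many queries even when the optimal value function is linear in known features (Weisz et al. [24]).

Our upper bounds count subproblems and real arithmetic operations, including square roots. We do not analyze bit lengths. The exponents are large, and we make no claim about practical speed.

Several ingredients are known. The price relaxation is standard duality (see Guigues et al. [12]). Barty et al. [4] and Kuhn et al. [14] restrict prices to a space chosen in advance. Reading affine pieces as the states of an automaton is familiar in partially observed decision processes (Hansen [13]). We store functions as tensor trains (Oseledets [21]) and enrich their bases with residuals, as Dolgov and Savostyanov [10] do for linear systems. Joining prefixes to suffixes comes from automata learning (Beimel et al. [5]). Bakshi et al. [1] compete with low-rank tensor trains by using tensor trains of larger rank. The contribution here is the guarantee against all small collections of cuts, with the sampling argument that proves it (Lemma 5.2).

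Section 2 explains the idea and Section 3 states the algorithm. Section 4 collects preliminary results, and Section 5 proves the guarantees. Section 6 treats the limits of cutting planes, and Section 7 concludes.

## 2 Core Idea and Comparison

We use the following notation.

- $\Omega_t$ is the set of outcomes of stage $t$, with probabilities $\mu_t(\omega)>0$.
- $H_t=\Omega_1\times\cdots\times\Omega_t$ is the set of histories, with the product measure. The set $H_0$ is a single point, and elements of $H_T$ are called paths.
- $h_{[t]}$ consists of the first $t$ entries of $h$. A function on $H_t$ is evaluated on a path through these entries.
- For $h\in H_\tau$ and a path $\sigma$, the *spliced* path $h\circ\sigma$ follows $h$ through stage $\tau$ and follows $\sigma$ afterwards.
- $|\cdot|$ is the Euclidean norm. For scalar or vector functions on $H_t$, we put $\langle f,g\rangle=E[f\cdot g]$ and $\|f\|^2=\langle f,f\rangle$.

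An outcome $\omega\in\Omega_t$ determines data $(A,B,C,b,c)$, whose arguments we suppress. In state $s$, the decision $x$ is chosen from
$$X_t(s,\omega)=\{x\ge0: Ax=b-Bs\}.$$
It costs $c\cdot x$ and leads to the state $Cx\in S_t$. We take $S_T=\{0\}$. Define
$$(\mathcal B_t\ell)(s)=\sum_{\omega\in\Omega_t}\mu_t(\omega)\min\{c\cdot x+\ell(Cx):x\in X_t(s,\omega)\}.$$
The expected recourse functions are $Q_T=0$ and $Q_{t-1}=\mathcal B_tQ_t$. They are convex, and $Q_0(s)$ is the optimal value from the initial state $s$. We allow a random first stage, so that every tail of the problem has the same form as the whole.

**Definition 2.1** An *$(N,L)$-certificate* is a sequence $\ell_0,\dots,\ell_T$ in which $\ell_T=0$, each $\ell_t$ is a maximum of at most $N$ affine functions with slopes of norm at most $L$, and
$$\ell_{t-1}\le\mathcal B_t\ell_t\quad\text{on }S_{t-1},\qquad t=1,\dots,T.\tag{1}$$
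Let $Q_0^{N,L}(s)$ be the supremum of $\ell_0(s)$ over all $(N,L)$-certificates. Define $Q_t^{N,L}$ in the same way for the problem formed by stages $t+1,\dots,T$.

Since $\mathcal B_t$ is monotone, $Q_t^{N,L}\le Q_t$. Suppose that CUPPS or SDDP starts from constants satisfying (1). Every new cut lies below $\mathcal B_t$ applied to the current approximation, and the approximations only increase. Hence the cuts generated so far form a certificate. This remains true under any rule for choosing samples, trial points or dual solutions. Thus $Q_0^{N,L}(s)$ limits what any such method can prove after generating $N$ cuts per stage of slope at most $L$.

Our starting point is the form of the dual solutions stored by CUPPS. Each includes multipliers $\rho$ on the cuts of the following stage, and these multipliers form a probability vector. A certificate therefore describes an automaton that reads the outcomes and moves from cut to cut. The slopes it visits define prices for the states. At any stage, all later prices depend on the past only through $N$ functions of the history, namely the probabilities of being at each cut.

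We do not try to find this automaton. We run supergradient ascent on the prices, within linear spaces of functions of the history that we call *pools*. Restricting a step to the pools loses something. To repair the loss, we splice sampled histories to one sampled future and add the resulting function to the pool. The loss can be large only if the new direction is correlated with the $N$ unknown functions. Successive new directions are orthogonal, so Bessel's inequality limits how often this happens.

As in CUPPS, each pool gains at most one element per iteration, and old elements remain usable after padding with zeros. The main difference is that CUPPS takes a maximum over its pool, whereas we take linear combinations. Our iterations are also much more expensive.

## 3 The Splicing Algorithm

A *price process* is a sequence $p=(p_0,\dots,p_{T-1})$ of functions $p_t:H_t\to\mathbb R^d$. We put $p_T=0$. Inner products of price processes are summed over $t$. For $h\in H_{t-1}$, the pricing problem is

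**[PP$_t$]**
$$m_t(h;p)=\min_{u,\,x(\cdot)}\ -p_{t-1}(h)\cdot u+\sum_{\omega\in\Omega_t}\mu_t(\omega)\big[c\cdot x(\omega)+p_t(h,\omega)\cdot Cx(\omega)\big]$$
subject to
$$u\in S_{t-1},\qquad x(\omega)\in X_t(u,\omega)\quad\text{for all }\omega\in\Omega_t.$$

By (A3), this linear program has a nonempty compact feasible region, which depends on neither $h$ nor $p$. Fix an initial state $s\in S_0$ and define
$$\alpha(p)=\sum_{t=1}^TE\,m_t(\cdot\,;p),\qquad \Lambda(p)=\alpha(p)+p_0\cdot s.$$

Select an optimal solution of [PP$_t$] by a fixed rule, and write $u_{t-1}(h)=u$ and $y_t(h,\omega)=Cx(\omega)$. Put $y_0=s$. The *mismatch* at $p$ is
$$G_t=y_t-u_t,\qquad t=0,\dots,T-1.$$
It is the difference between the state that one stage delivers and the state that the next stage requests. Each $G_t$ is a function on $H_t$ with $|G_t|\le D$. Evaluating all of them along one path takes $T$ pricing problems.

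The pool $U_t$, for $0\le t\le T-2$, is a linear space of real functions on $H_t$. For $1\le t\le T-1$, let
$$W_t=\{f:H_t\to\mathbb R:\ f(\cdot,\omega)\in U_{t-1}\text{ for every }\omega\in\Omega_t\}.$$
Let $\Pi_t$ be the orthogonal projection onto $W_t$, applied coordinatewise to vector functions. Let $\Pi_0$ be the identity, and write $\Pi p=(\Pi_tp_t)_t$.

We estimate $\Pi_t$ by sampling. Let $\varphi_{t-1}(h)$ be the vector of values at $h$ of an orthonormal basis of $U_{t-1}$. Given paths $h^1,\dots,h^K$, define
$$(\hat\Pi_tf)(h,\omega)=\frac1K\sum_{l=1}^K\big(\varphi_{t-1}(h)\cdot\varphi_{t-1}(h^l)\big)\,f(h^l_{[t-1]},\omega).\tag{2}$$

**The Splicing Algorithm** (with inputs $s$, $L$ and $K$)

**Step 0:** Set $p^1=0$, $\eta=L/(D\sqrt{2K})$ and $k=1$. Let each pool $U_t^1$ consist of the constant functions.

**Step 1:** Draw independent paths $h^1,\dots,h^K,\sigma$ and independent uniform sign vectors $e_1,\dots,e_{T-1}\in\{-1,1\}^d$. Let $G^k$ denote the mismatch at $p^k$. Let $\hat\Pi^k_t$ be the operator (2) for these paths and the pools $U^k$.

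**Step 2:** Let $p_0^{k+1}$ be the projection of $p_0^k+\eta G_0^k$ onto the ball of radius $L$. For $t=1,\dots,T-1$, set
$$p_t^{k+1}=p_t^k+\eta\,\hat\Pi_t^kG_t^k.$$

**Step 3:** For $\tau=1,\dots,T-2$, define functions on $H_\tau$ by
$$f_\tau^k(h)=\sum_{t=\tau+1}^{T-1}e_t\cdot G_t^k(h\circ\sigma),\qquad \xi_\tau^k=\hat\Pi_\tau^kf_\tau^k.$$
Set $U_\tau^{k+1}=U_\tau^k+\operatorname{span}\{\xi_\tau^k\}$. The pool $U_0$ does not change.

**Step 4:** If $k<K$, increase $k$ by one and return to Step 1. Otherwise output $\bar p=\frac1K\sum_{k=1}^Kp^k$.

The pools and the spaces $W_t^k$ increase with $k$, and $\hat\Pi_t^k$ maps into $W_t^k$. By induction, for $t\ge1$,
$$\dim U_t^k\le k,\qquad U_t^k\subseteq W_t^k,\qquad \Pi_t^kp_t^k=p_t^k.\tag{3}$$

No function is ever tabulated on $H_t$. An element of $W_t$ is stored as a list of vectors $z(\omega)$ with $f(h,\omega)=z(\omega)\cdot\varphi_{t-1}(h)$. The inner product of two elements is $\sum_\omega\mu_t(\omega)\,z(\omega)\cdot z'(\omega)$, so the bases can be updated exactly by Gram–Schmidt. When $\varphi_{t-1}$ gains an entry, the stored vectors are padded with a zero. By (3), there are stored matrices $M_t(\omega)$ and $Z_t(\omega)$ with
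$$\varphi_t(h,\omega)=M_t(\omega)\varphi_{t-1}(h),\qquad p_t(h,\omega)=Z_t(\omega)\varphi_{t-1}(h).$$
Prices at any history are thus obtained by matrix-vector products.

Steps 2 and 3 need $G^k$ only along the paths $(h^l_{[\tau-1]},\omega)\circ\sigma$. There are at most $qKT$ of these. The whole run therefore solves at most $qT^2K^2$ pricing problems. Its remaining arithmetic is polynomial in $K$, $T$, $q$ and the dimensions of the stage problems.

## 4 Preliminary Results

We first show that every price process gives a valid cut, and that every certificate is dominated by a price process of a special form.

**Lemma 4.1** For every price process $p$:

(a) $\alpha(p)+p_0\cdot s'\le Q_0(s')$ for all $s'\in S_0$;

(b) if $G$ is the mismatch at $p$, then $\Lambda(p')\le\Lambda(p)+\langle G,p'-p\rangle$ for all $p'$.

Moreover, $\Lambda$ is concave.

**Proof:** Let $s_t$ and $x_t$ be the states and decisions of an optimal policy from $s'$. At $h\in H_{t-1}$, the pair $(s_{t-1}(h),x_t(h,\cdot))$ is feasible for [PP$_t$]. Hence
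$$E\,m_t\le E[c\cdot x_t+p_t\cdot s_t-p_{t-1}\cdot s_{t-1}].$$
Summing over $t$ gives (a).

For (b), use the solutions selected at $p$ as feasible solutions at $p'$. The coefficient of $p'_t-p_t$ in the resulting bound is $y_t-u_t$. Finally, each $m_t$ is a minimum of affine functions of $p$, so $\Lambda$ is concave. ∎

Call a price process $p^*$ *$(N,L)$-simple* if $|p_t^*|\le L$ everywhere and the following holds for each $\tau=1,\dots,T-2$. There are finitely many real functions $a_j$ on $H_\tau$, and vector functions $b_{jt}$ of $(\sigma_{\tau+1},\dots,\sigma_t)$, such that for all $h$, $\sigma$ and $\tau<t<T$,
$$p_t^*(h\circ\sigma)=\sum_ja_j(h)\,b_{jt}(\sigma),\qquad\sum_j\|a_j\|^2\le1,\qquad\sum_j|b_{jt}(\sigma)|^2\le NL^2.\tag{4}$$

**Lemma 4.2** For every $(N,L)$-certificate, there is an $(N,L)$-simple process $p^*$ with $\Lambda(p^*)\ge\ell_0(s)$.

**Proof:** Repeating cuts if necessary, write $\ell_t(y)=\max_{j\le N}(\alpha_{tj}+\beta_{tj}\cdot y)$, with $\alpha_{Tj}=0$ and $\beta_{Tj}=0$. Fix a cut $i$ of $\ell_{t-1}$. Consider the expression
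$$-\beta_{t-1,i}\cdot u+\sum_\omega\mu_t(\omega)\Big[c\cdot x(\omega)+\sum_j\rho_{ij}(\omega)\big(\alpha_{tj}+\beta_{tj}\cdot Cx(\omega)\big)\Big],\tag{5}$$
where $(u,x)$ is feasible for [PP$_t$] and each $(\rho_{ij}(\omega))_j$ is a probability vector. By (1), the minimum over $(u,x)$ of the maximum of (5) over $\rho$ is at least $\alpha_{t-1,i}$. The expression is affine in each of these two arguments, and both domains are compact and convex. The minimax theorem gives a single choice of $\rho$ for which (5) is at least $\alpha_{t-1,i}$ at every feasible $(u,x)$.

Collect these choices into stochastic matrices $R_t(\omega)=(\rho_{ij}(\omega))$. Let $a_0$ be the unit row vector of a cut that attains $\ell_0(s)$, and define
$$a_t(h,\omega)=a_{t-1}(h)R_t(\omega),\qquad p_t^*=\sum_ja_{tj}\beta_{tj},\qquad v_t=\sum_ja_{tj}\alpha_{tj}.$$
Average the inequalities just obtained with weights $a_{t-1,i}(h)$, and minimize over $(u,x)$. This gives
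$$v_{t-1}(h)\le m_t(h;p^*)+\sum_\omega\mu_t(\omega)\,v_t(h,\omega).$$
Taking expectations and summing over $t$ yields $v_0\le\alpha(p^*)$. Hence $\Lambda(p^*)\ge v_0+p_0^*\cdot s=\ell_0(s)$.

For (4), use the $N$ entries of $a_\tau$ and put
$$b_{jt}(\sigma)=\sum_i\big[R_{\tau+1}(\sigma_{\tau+1})\cdots R_t(\sigma_t)\big]_{ji}\,\beta_{ti}.$$
Since $a_\tau(h)$ is a probability vector, its squared entries sum to at most one. Each $b_{jt}(\sigma)$ and each $p_t^*(h)$ is a convex combination of slopes, and so has norm at most $L$. ∎

**Remark 4.3** Multicut methods, which keep $N$ cuts for each outcome, are covered with $qN$ in place of $N$. For each of the at most $qN$ cuts of a stage, the same minimax argument gives one affine minorant of the next approximation that suffices to prove that cut. These minorants, together with the piece of the first approximation that is active at $s$, form a $(qN,L)$-certificate with the same bound.

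Write $E_k$ for expectation conditional on all draws before iteration $k$.

**Lemma 4.4** In iteration $k$, let $f$ be a fixed scalar or vector function on $H_t$, where $1\le t\le T-1$. Put $w(h)=1+|\varphi_{t-1}(h)|^2/K$. Then the mean of $w$ over $H_{t-1}$ is at most 2, and
$$E_k\,\hat\Pi_t^kf=\Pi_t^kf,\qquad E_k\|\hat\Pi_t^kf\|^2\le\langle w,|f|^2\rangle.$$

**Proof:** The mean of $|\varphi_{t-1}|^2$ is $\dim U_{t-1}^k\le K$. The $K$ terms in (2) are independent, and each has expectation $\Pi_t^kf$. By orthonormality, term $l$ has squared norm
$$|\varphi_{t-1}(h^l)|^2\sum_\omega\mu_t(\omega)\,|f(h^l_{[t-1]},\omega)|^2.$$
Therefore $E_k\|\hat\Pi_t^kf\|^2\le\|\Pi_t^kf\|^2+\langle|\varphi_{t-1}|^2,|f|^2\rangle/K$. Finally, $\|\Pi_t^kf\|\le\|f\|$. ∎

## 5 Behavior of the Algorithm

Fix an $(N,L)$-simple process $p^*$. By Lemma 4.1(b) and the identity $\Pi^kp^k=p^k$,
$$\Lambda(p^*)-\Lambda(p^k)\le\langle\Pi^kG^k,\,p^*-p^k\rangle+\langle G^k,\,p^*-\Pi^kp^*\rangle.\tag{6}$$
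Lemma 5.1 bounds the first term by the usual stochastic approximation argument (see Nemirovski et al. [19]). Lemma 5.2 bounds the second term and is the main step.

**Lemma 5.1** $\displaystyle E\sum_{k=1}^K\langle\Pi^kG^k,p^*-p^k\rangle\le TLD\sqrt{2K}$.

**Proof:** Let $\hat G^k=(G_0^k,\hat\Pi_1^kG_1^k,\dots,\hat\Pi_{T-1}^kG_{T-1}^k)$. By Lemma 4.4, $E_k\hat G^k=\Pi^kG^k$ and $E_k\|\hat G^k\|^2\le2TD^2$. Since $|p_0^*|\le L$, the projection in Step 2 does not increase the distance to $p^*$. Hence
$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-2\eta\langle\hat G^k,p^*-p^k\rangle+\eta^2\|\hat G^k\|^2.$$
Take expectations, sum over $k$, and use $\|p^*\|^2\le TL^2$. The sum in the lemma is at most $TL^2/(2\eta)+\eta KTD^2=TLD\sqrt{2K}$. ∎

**Lemma 5.2** $\displaystyle E\sum_{k=1}^K\langle G^k,p^*-\Pi^kp^*\rangle\le\tfrac12(T-1)(T-2)\,LD\sqrt{6NK}$.

**Proof:** We first split the loss among the pools. Let $P_\tau^k$ be the orthogonal projection onto $U_\tau^k$. We let it act on functions of longer histories by projecting in the first $\tau$ arguments with the others held fixed. With this convention, $P_0^k$ is the identity, and by (A1) we have $\Pi_t^k=P_{t-1}^k$ on functions on $H_t$. Thus
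$$p_t^*-\Pi_t^kp_t^*=\sum_{\tau=1}^{t-1}(P_{\tau-1}^k-P_\tau^k)\,p_t^*,$$
and so
$$\langle G^k,p^*-\Pi^kp^*\rangle=\sum_{\tau=1}^{T-2}\mathcal E_\tau^k,\qquad \mathcal E_\tau^k=\sum_{t=\tau+1}^{T-1}\big\langle G_t^k,(P_{\tau-1}^k-P_\tau^k)p_t^*\big\rangle.$$
Fix $\tau$, take $a_j$ and $b_{jt}$ from (4), and put $n=T-1-\tau$. It suffices to prove that
$$E\sum_{k=1}^K\mathcal E_\tau^k\le nLD\sqrt{6NK}.\tag{7}$$

Next we express $\mathcal E_\tau^k$ through the function added to the pool. Put $r_j^k=\Pi_\tau^ka_j-P_\tau^ka_j$, which lies in $W_\tau^k$ by (3). By (4),
$$\big((P_{\tau-1}^k-P_\tau^k)p_t^*\big)(h\circ\sigma)=\sum_jr_j^k(h)\,b_{jt}(\sigma).$$
Using the path $\sigma$ and the signs drawn in iteration $k$, define
$$\gamma_j^k=\sum_{t=\tau+1}^{T-1}e_t\cdot b_{jt}(\sigma).$$
The mean of $\gamma_j^kf_\tau^k(h)$ over the signs is $\sum_{t>\tau}b_{jt}(\sigma)\cdot G_t^k(h\circ\sigma)$. By (A1), splicing a random history to an independent random path gives a path with the original distribution. Consequently
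$$\mathcal E_\tau^k=E_k\sum_j\gamma_j^k\langle r_j^k,f_\tau^k\rangle=E_k\sum_j\gamma_j^k\langle r_j^k,\xi_\tau^k\rangle.$$
For the second equality, condition on $\sigma$ and the signs, apply Lemma 4.4, and use $r_j^k\in W_\tau^k$.

Let $\zeta^k=\xi_\tau^k-P_\tau^k\xi_\tau^k$. Projections are self-adjoint and $\xi_\tau^k\in W_\tau^k$, so
$$\langle r_j^k,\xi_\tau^k\rangle=\langle a_j,\zeta^k\rangle.$$
The function $\zeta^k$ lies in $U_\tau^{k+1}$ and is orthogonal to $U_\tau^k$. In every run of the algorithm, $\zeta^1,\dots,\zeta^K$ are therefore mutually orthogonal. Put $\psi^k=\zeta^k/\|\zeta^k\|$, with $\psi^k=0$ if $\zeta^k=0$. Bessel's inequality gives
$$\sum_{k,j}\langle a_j,\psi^k\rangle^2\le\sum_j\|a_j\|^2\le1.$$
Since $\|\zeta^k\|\le\|\xi_\tau^k\|$, the inequalities of Cauchy–Schwarz and Jensen yield
$$E\sum_k\mathcal E_\tau^k=E\sum_{k,j}\gamma_j^k\,\|\zeta^k\|\,\langle a_j,\psi^k\rangle\le\Big(\sum_kE\sum_j(\gamma_j^k)^2\|\xi_\tau^k\|^2\Big)^{1/2}.\tag{8}$$

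It remains to bound the second moments. For a uniform sign vector $e$ and fixed vectors $x,y$,
$$E[(e\cdot x)^2(e\cdot y)^2]=|x|^2|y|^2+2(x\cdot y)^2-2\sum_ix_i^2y_i^2\le3|x|^2|y|^2.$$
Apply this to the vectors obtained by stacking the $n$ stages after $\tau$. For each $h$ and $\sigma$, the mean of $\sum_j(\gamma_j^k)^2f_\tau^k(h)^2$ over the signs is at most $3(nNL^2)(nD^2)$. The weight $w$ of Lemma 4.4 depends only on earlier iterations. Conditioning again on $\sigma$ and the signs, we get
$$E_k\sum_j(\gamma_j^k)^2\|\xi_\tau^k\|^2\le E_k\Big\langle w,\ \sum_j(\gamma_j^k)^2(f_\tau^k)^2\Big\rangle\le6n^2NL^2D^2.$$
Substitution in (8) proves (7). ∎

**Theorem 5.3** Assume (A1)–(A3). The splicing algorithm solves at most $qT^2K^2$ pricing problems, and its output $\bar p$ has the following properties.

(a) In every run, $s'\mapsto\alpha(\bar p)+\bar p_0\cdot s'$ is a valid cut for $Q_0$ on $S_0$, and $|\bar p_0|\le L$.

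(b) For every $N\ge1$,
$$E\,\Lambda(\bar p)\ \ge\ Q_0^{N,L}(s)-2T^2LD\sqrt{N/K}.$$
The same inequality holds with $\Lambda(p^*)$ in place of $Q_0^{N,L}(s)$, for every $(N,L)$-simple $p^*$.

(c) Solving $TK^2$ further pricing problems gives an estimate of $\alpha(\bar p)$ that is unbiased given $\bar p$ and has root mean square error at most $TLD/\sqrt K$.

**Proof:** The count was made in Section 3. Part (a) follows from Lemma 4.1(a) and Step 2.

For (b), concavity of $\Lambda$, inequality (6), and Lemmas 5.1 and 5.2 give
$$\Lambda(p^*)-E\Lambda(\bar p)\le\frac{LD}{\sqrt K}\Big(\sqrt2\,T+\tfrac12(T-1)(T-2)\sqrt{6N}\Big)\le2T^2LD\sqrt{N/K}.$$
Apply Lemma 4.2 and take the supremum over certificates.

For (c), draw a path $h$ and compute $Y=\sum_tm_t(h_{[t-1]};\bar p)$, whose mean given $\bar p$ is $\alpha(\bar p)$. The number $m_t(h;0)$ does not depend on $h$, and (A3) gives
$$|m_t(h;p)-m_t(h;0)|\le\frac D2\Big(|p_{t-1}(h)|+\sum_\omega\mu_t(\omega)\,|p_t(h,\omega)|\Big).$$
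The conditional standard deviation of $Y$ is thus at most $D\sum_t\|\bar p_t\|\le D\sqrt T\,\|\bar p\|$. Each step of the algorithm satisfies $E\|p^{k+1}-p^k\|^2\le2\eta^2TD^2=TL^2/K$. The triangle inequality then gives $E\|\bar p\|^2\le KTL^2$. The average of $K^2$ independent copies of $Y$ has mean square error at most $T^2L^2D^2/K$. ∎

For $\epsilon\le LD$, the error in (b) is at most $\epsilon$ after $O(qN^2T^{10}(LD/\epsilon)^4)$ linear programs. The norm $\|\bar p\|$ is known exactly from the stored coefficients. Chebyshev's inequality therefore gives a lower confidence bound on $Q_0(s)$ that is valid whether or not a small certificate exists.

We now turn to decisions. The *splicing policy* solves the last stage exactly. At a stage $t<T$, having observed $s_{t-1}$ and $\omega_t$, it writes $X=X_t(s_{t-1},\omega_t)$ and $\nu=D/(L\sqrt K)$, and chooses $x^1\in\arg\min_Xc\cdot x$. For $j=1,\dots,K$, it does the following.

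1. Run the splicing algorithm on stages $t+1,\dots,T$ from the state $y^j=Cx^j$, with fresh samples. Let $g^j$ be the slope of the resulting cut.
2. Choose $x^{j+1}\in\arg\min_X\{c\cdot x+g^j\cdot Cx+|Cx-y^j|^2/(2\nu)\}$.

It then implements $x_t=\frac1K\sum_{j=1}^Kx^j$. This is the composite subgradient method (Duchi et al. [11]) with our cuts as its oracle. Their intercepts are not needed.

**Theorem 5.4** Assume (A1)–(A3). For any $N\ge1$, let $\Delta_t=\sup_{S_t}(Q_t-Q_t^{N,L})$. The splicing policy is feasible, and its expected cost from $s$ is at most
$$Q_0(s)+\sum_{t=1}^{T-1}\Delta_t+3T^3LD\sqrt{N/K}.$$
Each decision requires at most $qT^2K^3+1$ linear programs and $K$ convex quadratic programs.

**Proof:** Feasibility follows from the convexity of $X$, and the count follows from Theorem 5.3.

Fix $t<T$ and condition on the past and on $\omega_t$. Let $x^*$ minimize $F_t(x)=c\cdot x+Q_t(Cx)$ over $X$, and put $y^*=Cx^*$. Let $\epsilon_j$ be the amount by which the $j$-th cut falls below $Q_t$ at $y^j$. Since the cut is valid at $y^*$,
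$$F_t(x^j)-F_t(x^*)\le c\cdot(x^j-x^*)+g^j\cdot(y^j-y^*)+\epsilon_j.\tag{9}$$
Theorem 5.3(b), applied conditionally on $y^j$, gives $E\epsilon_j\le\Delta_t+2T^2LD\sqrt{N/K}$.

The optimality condition for $x^{j+1}$ implies
$$c\cdot(x^{j+1}-x^*)+g^j\cdot(y^{j+1}-y^*)\le\frac{|y^*-y^j|^2-|y^*-y^{j+1}|^2-|y^{j+1}-y^j|^2}{2\nu}.$$
Add the inequality $g^j\cdot(y^j-y^{j+1})\le\nu L^2/2+|y^{j+1}-y^j|^2/(2\nu)$. Sum over $j$ and use $c\cdot x^1\le c\cdot x^{K+1}$ to obtain
$$\sum_{j=1}^K\big[c\cdot(x^j-x^*)+g^j\cdot(y^j-y^*)\big]\le\frac{D^2}{2\nu}+\frac{K\nu L^2}2=LD\sqrt K.$$
Together with (9) and the convexity of $F_t$, this gives
$$E[F_t(x_t)-F_t(x^*)]\le\Delta_t+3T^2LD\sqrt{N/K}.$$

By (A1), the mean of $F_t(x^*)$ over $\omega_t$ is $Q_{t-1}(s_{t-1})$. The unconditional expectation of the left side is therefore $E[c\cdot x_t+Q_t(s_t)-Q_{t-1}(s_{t-1})]$. The corresponding quantity for $t=T$ is zero. Summing over $t$ proves the theorem. ∎

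The next result gives three conditions under which small certificates exist. None of the functions, subspaces or sets in it is supplied to the algorithm.

**Corollary 5.5** Assume (A1)–(A3).

(a) Suppose that $\phi_t\le Q_t\le\phi_t+\delta_t$ on $S_t$ for $1\le t<T$, where $\phi_t$ is a maximum of $N$ affine functions with slopes of norm at most $L$. Then the expected excess cost of the splicing policy is at most
$$\sum_{t=1}^{T-1}t\,\delta_t+3T^3LD\sqrt{N/K}.$$

(b) Suppose that for each $t$ there is a subspace of dimension $r$ that contains, for every point of $S_t$, a subgradient of $Q_t$ of norm at most $L$. Then the splicing policy is $\epsilon$-optimal in expectation once
$$K\ge36\,T^6(LD/\epsilon)^2\,(1+2T^2LD/\epsilon)^r.$$

(c) Let $p$ be a price process with $\Lambda(p)=Q_0(s)$, and let each $\Gamma_t$ be a set of $N$ vectors of norm at most $L$. Then
$$Q_0(s)-E\Lambda(\bar p)\le D\sum_{t=0}^{T-1}E\operatorname{dist}(p_t,\Gamma_t)+2T^2LD\sqrt{N/K}.$$

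**Proof:** (a) Put $\phi_T=0$, $\delta_T=0$ and $\ell_t=\phi_t-\sum_{\tau>t}\delta_\tau$. Then $\ell_t\ge Q_t-\sum_{\tau\ge t}\delta_\tau$. For $t\ge2$ it follows that
$$\mathcal B_t\ell_t\ge Q_{t-1}-\sum_{\tau\ge t}\delta_\tau\ge\ell_{t-1}.$$
Hence $\Delta_t\le\sum_{\tau\ge t}\delta_\tau$, and Theorem 5.4 applies.

(b) Let $\delta=\epsilon/T^2$. The ball of radius $L$ in the subspace has a $(\delta/D)$-net with at most $(1+2LD/\delta)^r$ points. Let $\phi_t$ be the maximum of the highest valid cuts with these slopes. Changing the slope of a supporting cut by at most $\delta/D$, and lowering it by $\delta$ at the point of support, keeps it valid on $S_t$. Thus $Q_t\le\phi_t+\delta$. Both terms in (a) are then at most $\epsilon/2$.

(c) Starting from $\ell_T=0$ and $v_T(0)=0$, define recursively
$$v_{t-1}(g)=\min_{u\in S_{t-1}}\big[(\mathcal B_t\ell_t)(u)-g\cdot u\big],\qquad\ell_{t-1}(y)=\max_{g\in\Gamma_{t-1}}\big[v_{t-1}(g)+g\cdot y\big].$$
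This is an $(N,L)$-certificate. Let $p'_t(h)$ be a point of $\Gamma_t$ nearest to $p_t(h)$. For outcome $\omega$, bound $\ell_t$ from below by its cut of slope $p_t'(h,\omega)$. This gives
$$v_{t-1}(p'_{t-1}(h))\ge m_t(h;p')+\sum_\omega\mu_t(\omega)\,v_t(p'_t(h,\omega)).$$
Taking expectations and summing yields $\ell_0(s)\ge\Lambda(p')$. Lemma 4.1(b), applied at $p'$, gives $\Lambda(p)\le\Lambda(p')+D\sum_tE|p_t-p'_t|$. Now apply Theorem 5.3(b). ∎

The bounds of [15, 17, 25] grow with the number of small balls needed to cover the state space. Part (c) requires only a cover, in the mean, of the prices in one optimal dual solution.

## 6 Limits of Cutting Planes

The splicing algorithm does not produce a certificate. We show that this is an advantage on some instances and, unless NP = RP, a necessity.

Both results use the following instances, with $T=d+1$, $q=2$ and $D=2\sqrt d$. The state lies in $[-1,1]^d$ and starts at $0$. Stage $t\le d$ has no cost and replaces coordinate $t$ of the state by a uniform random sign $\omega_t$. To put this in standard form, write the new state as $x^+-x^-$ with $x^++x^-=\mathbf 1$. The last stage is deterministic and has optimal value
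$$V(s)=\max_{z\in\mathcal Z}z\cdot s$$
for a polytope $\mathcal Z$. Only right-hand sides are random, as in [8].

**Lemma 6.1** If $|z|\le R$ on $\mathcal Z$, then every certificate with $N$ cuts per stage, of any slopes, satisfies $\ell_0(0)\le R\sqrt{2\ln N}$.

**Proof:** By (1), $\ell_0(0)\le E\,\ell_d(\omega)$, where $\omega=(\omega_1,\dots,\omega_d)$. Each cut of $\ell_d$ lies below $V$ on the cube. By the minimax theorem, cut $j$ lies below $z_j\cdot s$ on the cube for some $z_j\in\mathcal Z$. For $\lambda>0$,
$$\exp\big(\lambda E\max_jz_j\cdot\omega\big)\le\sum_jE\,e^{\lambda z_j\cdot\omega}\le Ne^{\lambda^2R^2/2}.$$
Take logarithms and optimize over $\lambda$. ∎

**Theorem 6.2** Let $\mathcal Z=[-1,1]^d$, so that $V(s)=\sum_i|s_i|$ and $Q_0(0)=d$. A certificate with $\ell_0(0)\ge d/2$ has at least $e^{d/8}$ cuts in some stage. The splicing algorithm with $L=\sqrt d$ and $K=64d(d+1)^4$ attains $E\Lambda(\bar p)\ge d/2$.

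**Proof:** The first claim is Lemma 6.1 with $R=\sqrt d$.

For the second, let $p_t^*=(\omega_1,\dots,\omega_t,0,\dots,0)$. Then $m_t=1$ for $t\le d$ and $m_{d+1}=0$, so $\Lambda(p^*)=d$. Given $\tau$, put $\omega_0=1$ and $a_j=\omega_j/\sqrt{\tau+1}$ for $0\le j\le\tau$. For $j\ge1$, let $b_{jt}$ be $\sqrt{\tau+1}$ times the $j$-th unit vector. Let
$$b_{0t}(\sigma)=\sqrt{\tau+1}\,(0,\dots,0,\sigma_{\tau+1},\dots,\sigma_t,0,\dots,0).$$
Then $\sum_j\|a_j\|^2=1$ and $\sum_j|b_{jt}|^2=(\tau+1)t\le d^2$. Thus $p^*$ is $(d,\sqrt d)$-simple, and Theorem 5.3(b) applies. ∎

For the hardness result we use Label Cover. An instance of size $n$ is a bipartite graph with at most $n$ vertices, $m\le n$ edges and at most $n$ labels, together with a set of allowed label pairs for each edge. Dinur and Steurer [9], building on Moshkovitz and Raz [18], prove that it is NP-hard to distinguish the following cases:

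- (Yes) Some labeling of the vertices satisfies every edge.
- (No) Every labeling satisfies at most $m/(\ln n)^2$ edges.

The passage from such instances to quadratic maximization over a polytope follows an idea of Bellare and Rogaway [6].

**Theorem 6.3** Unless NP = RP, there is no randomized algorithm that runs in time polynomial in the input length, $N$ and $LD/\epsilon$, and always outputs an explicit certificate, with any number of cuts of any slopes, such that
$$E\,\ell_0(s)\ge Q_0^{N,L}(s)-\epsilon.$$
This holds even under (A1)–(A3) with $q=2$ and only right-hand sides random.

**Proof:** Given a Label Cover instance, introduce a coordinate $i$ for each edge $(u,v)$ and each pair $(a,b)$ allowed on it. Say that $i$ *uses* $(u,a)$ and $(v,b)$. There are $d\le n^3$ coordinates.

Let $\mathcal Z$ consist of all $z\ge0$ for which there are weights $\lambda_w(a)\ge0$, with $\sum_a\lambda_w(a)\le1$ at every vertex $w$, such that $z_i\le\lambda_w(a)$ whenever $i$ uses $(w,a)$. By linear programming duality, $V(s)$ is the minimum of $\sum_wx_w$ over nonnegative variables satisfying
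$$x_{iu}+x_{iv}\ge s_i\quad\text{for each }i\text{ on an edge }(u,v),\qquad x_w\ge\sum_{i\text{ uses }(w,a)}x_{iw}\quad\text{for each }(w,a).$$
For $s$ in the cube, the bounds $x_{iw}\le1$ and $x_w\le d$ do not change this minimum. The last stage therefore has polynomial size and satisfies (A3).

In the Yes case, $\mathcal Z$ contains $0$ and a zero-one vector $z^*$ with exactly $m$ ones. For $0\le t\le d$, put
$$\ell_t(s)=E\max\Big\{0,\ \sum_{i\le t}z_i^*s_i+\sum_{i>t}z_i^*\omega_i\Big\}.$$
Then $\ell_d\le V$, and $\ell_{t-1}=\mathcal B_t\ell_t$ for $t\le d$. Each $\ell_t$ is a convex function of one linear form with at most $m+1$ breakpoints, and its slopes have norm at most $\sqrt m$. For a sum $\Sigma$ of $m$ independent signs, Hölder's inequality gives
$$E|\Sigma|\ge\frac{(E\Sigma^2)^{3/2}}{(E\Sigma^4)^{1/2}}\ge\sqrt{m/3}.$$
With $N=m+2$ and $L=m$, it follows that $Q_0^{N,L}(0)\ge\frac12E|\Sigma|\ge\sqrt m/4$.

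In the No case, take $z\in\mathcal Z$ and increase its weights to probability vectors. If $i$ uses $(u,a)$ and $(v,b)$, then $z_i^2\le\lambda_u(a)\lambda_v(b)$. Thus $|z|^2$ is at most the expected number of edges satisfied when labels are drawn independently from these vectors. Hence $|z|\le\sqrt m/\ln n$.

Run the supposed algorithm with these $N$ and $L$ and with $\epsilon=1/10$. It outputs at most $n^\kappa$ cuts, for a constant $\kappa$. In the No case, Lemma 6.1 gives
$$\ell_0(0)\le\sqrt{2\kappa m/\ln n}\le\sqrt m/10$$
for all large $n$. In the Yes case,
$$E\ell_0(0)\ge\sqrt m/4-1/10\ge\sqrt m/10+1/20.$$
Since always $\ell_0(0)\le Q_0(0)\le d$, the output exceeds $\sqrt m/10$ with probability at least $1/(20d)$. Polynomially many repetitions distinguish the two cases with one-sided error. ∎

## 7 Conclusions

Under (A1)–(A3), a small collection of cuts need not be found in order to be useful. If $N$ cuts per stage of slope at most $L$ prove a bound, the splicing algorithm comes within $\epsilon$ of it in expectation, using a number of linear programs polynomial in $N$, $T$, $q$ and $LD/\epsilon$. If such cuts nearly close the gap from every state, it also gives a near-optimal policy. Unless NP = RP, no polynomial-time method that builds nested cuts can match the guarantee on the bound.

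Three questions remain open. The number of iterations is linear in $N$ but the number of linear programs is quadratic, and we do not know whether a linear count is possible. Each pricing problem involves all outcomes of a stage, whereas CUPPS solves a problem for only one. Finally, our bounds are polynomial in $L$, which can be exponential in the input length, and we do not know whether a dependence on $\log L$ is achievable.
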